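# Spectral Density Estimation via Partial Autocorrelations: An Explicit Reduction to Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Durbin–Levinson recursion turns spectral density estimation into a Gaussian sequence problem. The data are $n$ values of a stationary Gaussian series whose spectral density is bounded away from zero and lies in a Besov ball with $p\ge1$ and $\sigma>\max(1/p,1/2)$. Consider the circular sample partial autocorrelations between a slowly growing lag $L$ and a suitable lag $K$, which may be as large as $o(n/\log^{20}n)$. Jointly and in total variation, they are asymptotically independent normal variables, centered at the true partial autocorrelations, with variance $1/n$. Together with the sample autocovariances up to lag $L$, they are asymptotically sufficient. This gives an explicit, non-randomized equivalence map in the sense of Le Cam. By contrast, the sample autocovariances are not jointly normal beyond order $\sqrt n$, even for white noise. As an application, wavelet shrinkage with Gaussian thresholds yields a positive autoregressive estimate that attains the nonlinear Besov rates in probability.

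**Key Words and Phrases:** Asymptotic Equivalence; Gamma Process; Partial Autocorrelation; Periodized Meyer Wavelets; Spectral Density Estimation; Wavelet Shrinkage.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be a stretch of a centered stationary Gaussian process with autocovariances $\gamma_k=\int e^{ik\omega}f(\omega)\,dm$, where $dm=d\omega/2\pi$. Write $\alpha_1,\alpha_2,\dots$ for its partial autocorrelations. Given lags $L<K$, we estimate the spectral density $f$ in four steps.

[1] Compute the circular sample autocovariances
$$\hat\gamma_k=\frac1n\sum_{t=1}^nX_tX_{t+k},\qquad X_{t+n}:=X_t,\qquad 0\le k\le K,\tag{1}$$
and convert them to partial autocorrelations $\hat\alpha_1,\dots,\hat\alpha_K$ by the Durbin–Levinson recursion.

[2] Take the Meyer wavelet coefficients of $\hat\alpha_{L+1},\dots,\hat\alpha_K$.

[3] Shrink them as if their errors were independent $N(0,1/n)$.

[4] Transform back, and report the autoregressive spectrum that has the resulting partial autocorrelations.

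Gao (1996) applied Meyer wavelet shrinkage to the sample autocovariances and met two obstacles. The noise is not Gaussian at fine levels, which led him to thresholds of order $\log n$, and its variance depends on $f$. Later work improved the rates; see Neumann (1996) and Comte (2001). The underlying question is whether the data can be put in a form to which the whole Gaussian theory applies unchanged.

Golubev, Nussbaum and Zhou (2010) showed that this is possible in principle. On Sobolev balls of smoothness above $1/2$, with $f$ bounded below, the experiment is asymptotically equivalent to observing $\log f$ in white noise. They left open the problem of a simple explicit map that would carry procedures over. In density estimation, explicit maps were built from randomization and multiscale quantile coupling by Brown, Carter, Low and Zhang (2004). We show that for spectral estimation step [1] is already such a map.

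Fix $1\le p\le2$, $\sigma>1/p$ and $R>1$, and put
$$\mathcal F=\{f\text{ even}:\ f\ge1/R,\ \|f\|_{B^\sigma_{p,\infty}}\le R\},\qquad s=\sigma+\tfrac12-\tfrac1p>\tfrac12.\tag{2}$$
By embedding, these classes cover all the Besov balls of the abstract, and the Sobolev balls just mentioned. Let $L$ and $K$ be powers of two with
$$8L\le K,\qquad L\to\infty,\qquad \frac{L^3}n\to0,\qquad nK^{-2s}\to0,\qquad \frac{K\log^{20}n}n\to0.\tag{3}$$
The choice $L\asymp\log n$, $K\asymp ne^{-\sqrt{\log n}}$ works for every class (2). Define the statistic
$$Z=(\hat\gamma_0,\dots,\hat\gamma_L,\hat\alpha_{L+1},\dots,\hat\alpha_K)$$
and the Gaussian law
$$\mathbf G_f=N\big((\gamma_0,\dots,\gamma_L),\Sigma_f/n\big)\otimes\bigotimes_{k=L+1}^KN(\alpha_k,1/n),$$
where $(\Sigma_f)_{kl}=2\int f^2\cos k\omega\cos l\omega\,dm$. We write $\mathrm{TV}$ for total variation distance and $\mathcal L_f$ for a law under $f$.

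**Theorem 1** *Assume (2) and (3).*

*(a) $\sup_{f\in\mathcal F}\mathrm{TV}(\mathcal L_f(Z),\mathbf G_f)\to0$.*

*(b) There are Markov kernels $H_n$, not depending on $f$, such that $\sup_{f\in\mathcal F}\mathrm{TV}(H_n\mathbf G_f,\mathcal L_f(X))\to0$.*

*Thus the two experiments are asymptotically equivalent, and $X\mapsto Z$ is an equivalence map.*

The recursion is what removes the non-Gaussian character of the noise.

**Theorem 2** *Let $X_1,\dots,X_n$ be independent $N(0,1)$, and do not assume (3).*

*(a) There is an absolute constant $c_0>0$ such that, if $K\le c_0n/\log n$, the total variation distance from the law of $(\hat\alpha_1,\dots,\hat\alpha_K)$ to $N(0,I/n)$ tends to zero.*

*(b) If $K/\sqrt n\to\infty$ and $6K<n$, the total variation distance from the law of $(\hat\gamma_1,\dots,\hat\gamma_K)$ to every Gaussian law is at least $1/6-o(1)$.*

Section 3 shows that any estimation rule for the Gaussian sequence transfers to the spectrum. For wavelet shrinkage this gives the following.

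**Theorem 3** *Assume (2) and (3), with $L\asymp\log n$, and let $\tilde f$ be the wavelet estimate of Section 3. Uniformly over $\mathcal F$:*

*(a) with the universal threshold $\sqrt{2\log n/n}$, we have $\|\tilde f-f\|_2^2=O_P\big((\log n/n)^{2\sigma/(2\sigma+1)}\big)$;*

*(b) with level-dependent thresholds determined by $n$ and $\sigma$, we have $\|\tilde f-f\|_2^2=O_P\big(n^{-2\sigma/(2\sigma+1)}\big)$.*

These rates are known for other estimators. Here they are reached by an autoregression, with no variances to estimate.

The closest precursor of Theorem 1(a) is the saddlepoint calculation of Daniels (1956), developed by Durbin (1980). It shows that a fixed number of circular partial autocorrelations of white noise are approximately independent beta variables. For growing order, Berk (1974) requires $K^3/n\to0$, and the uniform error bounds of Hannan and Kavalieris (1986) require $K^2\log n/n\to0$. As $s$ decreases to $1/2$, condition (3) needs nearly $n$ lags. We reach that range by passing to a gamma process, whose partial autocorrelations are exactly independent by a theorem of Killip and Nenciu (2004).

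Section 2 describes the parametrization, Section 3 the estimator, and Section 4 the proofs. The constants $c,C>0$ depend only on $p,\sigma,R$. All $o(1)$ terms are uniform over $\mathcal F$, and $n$ is taken large.

## 2 Wavelet Representation of Partial Autocorrelations

### 2.1 Decomposition and Reconstruction

Let $x=(x_0,x_1,\dots)$ be real, with $x_0>0$ and $|x_k|<1$ for $k\ge1$. With $z=e^{i\omega}$ and $u_0=1$, put
$$u_k=u_{k-1}-x_kz^k\bar u_{k-1},\qquad v_k=x_0\prod_{j=1}^k(1-x_j^2),\qquad f_{k,x}=\frac{v_k}{|u_k|^2}.\tag{4}$$
We use the following classical facts (Simon, 2005, Chapter 1).

[1] The function $u_k$ is a real polynomial in $z$ of degree at most $k$. Its constant term is $1$, its coefficient of $z^k$ is $-x_k$, and it has no zero in the closed unit disc.

[2] The map from $(x_0,\dots,x_k)$ to the Fourier coefficients of $f_{k,x}$ of orders $0,\dots,k$ is a diffeomorphism onto the positive definite sequences. Every $f_{N,x}$ with $N\ge k$ shares these coefficients. The inverse map returns the variance and the partial autocorrelations.

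[3] For any even density $F$ with these coefficients,
$$\int z^{-j}u_kF\,dm=v_k1_{\{j=0\}},\qquad 0\le j\le k.\tag{5}$$

We set $\alpha_0=\gamma_0$, so the true parameter is $x=\alpha$.

In matrix form, $(u_k,\bar u_k)'=M_k(1,1)'$, where
$$M_0=I,\qquad M_k=(I-x_kE_k)M_{k-1},\qquad E_k=\begin{pmatrix}0&z^k\\z^{-k}&0\end{pmatrix}.\tag{6}$$
Then $\det M_k=v_k/x_0$, and
$$\frac{\partial M_N}{\partial x_k}=-M_NM_k^{-1}E_kM_{k-1},\qquad 1\le k\le N.\tag{7}$$
If $\sum_{k\ge1}|x_k|\le C$ and $\sup_{k\ge1}|x_k|\le1-c$, then $M_k^{\pm1}$ and $u_k^{\pm1}$ are uniformly bounded. Their $k$-th increments are $O(|x_k|)$, so they converge uniformly.

For functions $a_k(z)$ and numbers $\eta_k$, summation by parts gives
$$\Big\|\sum_k\eta_kz^{\pm k}a_k\Big\|_2\le\|\eta\|_2\Big(\sup_k\|a_k\|_\infty+\sum_k\|a_{k+1}-a_k\|_\infty\Big).\tag{8}$$

### 2.2 Smooth Function Classes

**Lemma 1** *For $f\in\mathcal F$, we have $\sup_{k\ge1}|\alpha_k|\le1-c$, and $\sum_{k\ge1}\alpha_kz^k$ has norm at most $C$ in $B^\sigma_{p,\infty}$.*

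**Proof:** The first claim follows from $v_k=\int|u_k|^2f\,dm\ge1/R$ and $\gamma_0\le C$.

Let $h$ be the outer function with $|h|^2=f$ and $h(0)>0$. Since $\sigma>1/p$, the space $B^\sigma_{p,\infty}$ is an algebra, and its bounded sets are preserved by harmonic conjugation and by composition with smooth functions (Runst and Sickel, 1996). Hence $h$, $1/h$ and $\bar h/h$ are bounded in it. Since $p\le2$, their Fourier series converge absolutely.

Let $-\beta_k$ be the $k$-th Fourier coefficient of $\bar h/h$. When $h$ and $1/h$ have summable coefficients, Theorem 2.1 of Bingham, Inoue and Kasahara (2012) states that, for $k\ge2$,
$$\alpha_k=\beta_k+\sum_{q=3,5,\dots}\ \sum_{l_1,\dots,l_{q-1}\ge0}\beta_{k+l_1}\beta_{k+1+l_1+l_2}\cdots\beta_{k+1+l_{q-2}+l_{q-1}}\beta_{k+1+l_{q-1}}.\tag{9}$$

Let $\chi_j(k)=\chi(k/2^j)$, $j\ge0$, be a smooth partition of unity on $k\ge1$, with $\chi$ vanishing outside $(1/2,2)$. Put $r_j=\exp(-2^{-j})$ and $b_j(\omega)=\sum_k\chi_j(k)r_j^{-k}\beta_ke^{-ik\omega}$. Then
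$$\chi_j(k)\beta_k=\int(r_je^{i\omega})^kb_j\,dm,\qquad\|b_j\|_p\le C2^{-j\sigma},\qquad\|b_j\|_\infty\le C2^{-j(\sigma-1/p)}.$$
If $\chi_J(k)\ne0$, only levels $j\ge J-1$ occur in (9). Sum the geometric series in $l_1,\dots,l_{q-1}$. The contribution of levels $j_1,\dots,j_q$ becomes
$$\int(\zeta_1\cdots\zeta_q)^k\prod_{a=2}^q\frac{\zeta_a}{1-\zeta_{a-1}\zeta_a}\prod_{a=1}^qb_{j_a}(\omega_a)\,dm(\omega_a),\qquad\zeta_a=r_{j_a}e^{i\omega_a}.$$
Make the measure-preserving substitution $t_a=\omega_{a-1}+\omega_a$ and $\omega=\sum_a\omega_a=\omega_1+t_3+t_5+\dots+t_q$. The integral takes the form $\rho^k\int e^{ik\omega}F\,dm$ with $0<\rho<1$. Since $\int|1-re^{it}|^{-1}dm(t)\le C(j+1)$ for $0\le r\le r_j$, Minkowski's inequality gives
$$\|F\|_p\le\|b_{j_1}\|_p\prod_{a=2}^qC(j_a+1)\|b_{j_a}\|_\infty.$$
The multipliers $\rho^{|k|}$ and $\chi_J(k)$ are uniformly bounded on $L_p$. Therefore
$$\Big\|\sum_k\chi_J(k)\alpha_kz^k\Big\|_p\le C2^{-J\sigma}\sum_{q\ge1}\Big(C\sum_{j\ge J-1}(j+1)2^{-j(\sigma-1/p)}\Big)^{q-1}.$$
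This is $O(2^{-J\sigma})$ for $J\ge J_0(p,\sigma,R)$. For smaller $J$, use $|\alpha_k|<1$. □

Put $g_N=1/f_{N,\alpha}$, a trigonometric polynomial of degree at most $N$. The embedding $B^\sigma_{p,\infty}\subset B^s_{2,\infty}$ gives
$$\sum_{k>N}(\alpha_k^2+\gamma_k^2)\le CN^{-2s},\qquad\sum_{k>N}(|\alpha_k|+|\gamma_k|)\le CN^{1/2-s}.\tag{10}$$
Hence $c\le g_N\le C$, and $f_{N,\alpha}$ converges uniformly, necessarily to $f$. Applying (8) to $u_{N'}-u_N=-\sum_{N<k\le N'}\alpha_kz^k\bar u_{k-1}$, we obtain
$$\|g_{2N}-g_N\|_2+\|f_{N,\alpha}-f\|_2\le CN^{-s}.\tag{11}$$

### 2.3 Periodized Meyer Wavelet Basis

Let $b$ be Meyer's bell function, which vanishes outside $1/3<|t|<4/3$, as in Gao (1996, §2.1). Adding each periodized wavelet to its mirror image gives an orthogonal basis of the even functions of mean zero. In terms of cosine coefficients, this is the orthonormal basis of $\ell_2(\{1,2,\dots\})$ formed by $1_{\{l=1\}}$, which we call level zero, and
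$$\psi_{j,k}(l)=2^{1-j/2}\,b(l/2^j)\cos\frac{2\pi l(k-1/2)}{2^j},\qquad j\ge1,\quad1\le k\le2^{j-1}.$$
Put $\theta_{j,k}=\sum_l\alpha_l\psi_{j,k}(l)$. Lemma 1 and the wavelet characterization of Besov spaces (Meyer, 1990) give
$$\Big(\sum_k|\theta_{j,k}|^p\Big)^{1/p}\le C2^{-js}.\tag{12}$$

## 3 Wavelet Shrinkage Estimation

A *rule* is a measurable map $\mathcal D$ from $\mathbb R^{K-L}$ to finitely supported sequences indexed by $l>L$. We regard it as an estimate of $\alpha_{>L}=(\alpha_l)_{l>L}$ in the model
$$y_l=\alpha_l+n^{-1/2}\xi_l,\qquad L<l\le K,\qquad\xi_l\text{ independent }N(0,1).\tag{13}$$

Every rule yields a spectral estimate. Put $\tilde\alpha_0=\hat\gamma_0$ and $\tilde\alpha_l=\hat\alpha_l$ for $1\le l\le L$. Let $\tilde\alpha_{>L}$ be the Euclidean projection of $\mathcal D(\hat\alpha_{L+1},\dots,\hat\alpha_K)$ onto the $\ell_1$ ball of radius $1/\log L$. Finally let $\tilde f=f_{\infty,\tilde\alpha}$. This is always the strictly positive spectrum of a stable finite autoregression.

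From now on write
$$\ell_N=\log(2N),\qquad\varepsilon_N=\ell_N^7\sqrt{N/n}.$$

**Proposition 1** *Assume (2) and (3). There is a sequence $\kappa_n\to0$ such that, for every rule $\mathcal D$, every $f\in\mathcal F$ and every $t\ge0$,*
$$P_f\Big\{\|\log\tilde f-\log f\|_2>(\sqrt2+\kappa_n)t+C\varepsilon_L\Big\}\le P\big\{\|\mathcal D(y)-\alpha_{>L}\|_2>t\big\}+\kappa_n.$$
*Also, $\|\log\tilde f-\log f\|_\infty\le\kappa_n$ with probability at least $1-\kappa_n$.*

The *wavelet rule* extends $y$ by zero and expands it in the basis of Section 2.3. It keeps the levels with $2^j\le2L$ and discards those with $2^j\ge K$. At the other levels it applies the soft threshold $w\mapsto\mathrm{sgn}(w)(|w|-t_j)_+$. It then transforms back and retains the lags $l>L$. The thresholds of Theorem 3(b), of the type used by Delyon and Juditsky (1996), are
$$t_j=2\sqrt{(j-j_*)_+/n},\qquad 2^{j_*}=n^{1/(2\sigma+1)}.$$

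**Remark 1.** At the thresholded levels, $\psi_{j,k}$ is supported in $(L,K]$. By Theorem 1, all these empirical coefficients are jointly within $o(1)$, in total variation, of independent $N(\theta_{j,k},1/n)$ variables. Tests and confidence sets built from them therefore keep their Gaussian error probabilities, up to $o(1)$.

**Remark 2.** The mean in (13) is the partial autocorrelation sequence rather than $\log f$; Proposition 1 relates the two losses. Total variation transfers probabilities and bounded losses, which is why Theorem 3 is stated in probability.

**Remark 3.** The proof uses the circular form of (1), although the process itself is not assumed circular. We make no claim for the non-circular sample autocovariances or for the endpoint $\sigma=1/p$.

## 4 Technical Details

### 4.1 Joint Law of the Periodogram

Let $\omega_j=2\pi j/n$ and $I_j=n^{-1}|\sum_tX_te^{it\omega_j}|^2$, so that $\hat\gamma_k=n^{-1}\sum_{j=0}^{n-1}I_j\cos k\omega_j$. We use the standard bound
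$$\mathrm{TV}\big(N(0,A),N(0,B)\big)\le C\min\big(\|A-B\|_{HS},\|A^{-1}-B^{-1}\|_{HS}\big),\tag{14}$$
valid for positive definite $A,B$ when the eigenvalues of $A$ lie in $[c,C]$.

Let $S_Kf$ be the $K$-th Fourier partial sum of $f$. By (10), $c\le S_Kf\le C$. Let $\Gamma$ be its $n\times n$ Toeplitz matrix, and let $\Gamma^\circ$ be the circulant matrix with eigenvalues $S_Kf(\omega_j)$. By (10) and (14),
$$\mathrm{TV}(\mathcal L_f(X),N(0,\Gamma))\le C\sqrt nK^{-s}\to0.\tag{15}$$

The laws $N(0,\Gamma)$ and $N(0,\Gamma^\circ)$ need not merge. Contiguity of such pairs was proved by Choudhuri, Ghosal and Roy (2004). The remaining difference disappears when the phases are discarded.

**Lemma 2** *The laws of $(I_0,\dots,I_{n-1})$ under $N(0,\Gamma)$ and $N(0,\Gamma^\circ)$ are at total variation distance $o(1)$.*

**Proof:** The matrix $D=\Gamma^\circ-\Gamma$ has the entry $\gamma_k$ at the $2k$ positions $(a,b)$ with $n-|a-b|=k\le K$, and zeros elsewhere. For a fixed large $r$, let $D_r$ retain only the entries with $k\le r$, and put $\Gamma_r=\Gamma^\circ-D_r$. Then $\|\Gamma_r-\Gamma\|_{HS}\le Cr^{1/2-s}$. By (14), it suffices to prove the claim with $\Gamma_r$ in place of $\Gamma$.

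The matrix $D_r$ is supported on $J\times J$, where $J$ consists of the first $r$ and last $r$ indices. Moreover,
$$\Gamma_r^{-1}-(\Gamma^\circ)^{-1}=(\Gamma^\circ)^{-1}(D_r+D_r\Gamma_r^{-1}D_r)(\Gamma^\circ)^{-1}.$$
So the likelihood ratio of $N(0,\Gamma_r)$ to $N(0,\Gamma^\circ)$ is a function $\lambda_n(Y)$ of $Y=((\Gamma^\circ)^{-1}X)_J\in\mathbb R^{2r}$. It is therefore the ratio of the two Gaussian densities of $Y$, whose covariance matrices have eigenvalues in $[c,C]$.

Take any sequence of densities in $\mathcal F$, and pass to a subsequence along which both covariance matrices converge. Then $\lambda_n\to\lambda$ locally uniformly. If $Y_\infty$ is the weak limit of $Y$ under $\Gamma^\circ$, then $E\lambda(Y_\infty)=1$.

Work under $\Gamma^\circ$ and condition on $(I_j)$. The Fourier phases at frequencies in $(0,\pi)$ are independent and uniform, and those at $0$ and $\pi$ are independent signs. Thus $Y$ is a sum of independent centered vectors, each of length at most $C(r\max_jI_j/n)^{1/2}=o_P(1)$. Its conditional covariances are
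$$\frac1n\sum_jI_j\,S_Kf(\omega_j)^{-2}\cos((a-b)\omega_j).$$
These have the unconditional covariances as their means, and have variances $O(1/n)$. By Lindeberg's theorem, the conditional law of $Y$ converges weakly, in probability, to that of $Y_\infty$.

The density ratio for the periodogram is $\rho_n=E[\lambda_n(Y)\mid(I_j)]$. Multiplying $\lambda_n$ by continuous compactly supported cutoffs shows that $\rho_n\ge1-o_P(1)$. The total variation distance is $E(1-\rho_n)_+$, which tends to zero. □

### 4.2 The Gamma Model

For a finite measure $\nu$ on $[0,\pi]$, let $G_\nu$ be the gamma random measure with shape $\nu$:
$$E\exp\Big(-\int\phi\,dG_\nu\Big)=\exp\Big(-\int\log(1+\phi)\,d\nu\Big).$$
Its masses on disjoint cells are independent gamma variables, and they are independent of its normalized restrictions to those cells.

Let $h$ be even with $c\le h\le C$. Comparing Laplace transforms shows that the law of $hG_\nu$ has density
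$$\exp\Big(-\int(1/h-1)\,dG-\int\log h\,d\nu\Big)\tag{16}$$
with respect to the law of $G_\nu$; see Tsilevich, Vershik and Yor (2001).

For $d\ge1$, let $P^d_{\nu,h}$ be the law of $\int V\,dG_\nu$, where
$$V(\omega)=\frac2n\,h(\omega)\,(1,\cos\omega,\dots,\cos d\omega).$$
Let $\nu_0=n\,d\omega/2\pi$. Let $\nu_1$ give mass $1$ to each $\omega_j\in(0,\pi)$ and mass $1/2$ to each $\omega_j\in\{0,\pi\}$. These two measures agree on cosine polynomials of degree less than $n$. Under $N(0,\Gamma^\circ)$, the law of $(\hat\gamma_0,\dots,\hat\gamma_K)$ is exactly $P^K_{\nu_1,S_Kf}$.

**Lemma 3** *Let $h,h'$ be even functions with values in $[c,C]$.*

*(a) $\mathrm{TV}(P^d_{\nu_0,h},P^d_{\nu_0,h'})\le C\sqrt n\,\|h-h'\|_2$.*

*(b) If $h$ is a cosine polynomial of degree at most $d$, then $\mathrm{TV}(P^d_{\nu_1,h},P^d_{\nu_0,h})\le Cne^{-cn/d}$.*

*(c) $P^d_{\nu_0,h}$ is within $C\sqrt{d^3/n}$, in total variation, of the Gaussian law with the same mean and covariance.*

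**Proof:** By (16), the Kullback–Leibler divergence between the random measures in (a) is $\int(h/h'-1-\log(h/h'))\,d\nu_0$. Pinsker's inequality gives (a).

For (b) and (c) we may assume that $n/d$ exceeds a large constant. We use Lindeberg's method, with the smoothing supplied by infinite divisibility. Abbreviate $P_\nu=P^d_{\nu,h}$.

Divide $[0,\pi]$ into $8d$ equal cells. We claim that if $\nu$ gives each cell mass at least $a\ge4$, then for smooth $\phi$ with bounded derivatives and every $\omega$,
$$\Big|\int\partial_{V(\omega)}\phi\,dP_\nu\Big|\le Ca^{-1/2}\|\phi\|_\infty.\tag{17}$$
Condition on the normalized restrictions $\rho_i$ of $G_\nu$ to the cells. Then $\int V\,dG_\nu=Aw$, where $w$ is the vector of cell masses and $A$ has columns $\int V\,d\rho_i$. For $q(\omega)=\sum_{k\le d}q_k\cos k\omega$, the mean value theorem gives
$$(A'(q_k))_i=\frac2n\,q(\tau_i)\int h\,d\rho_i$$
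for some $\tau_i$ in the closure of cell $i$. In $L_2[0,\pi]$, the step function with values $q(\tau_i)$ differs from $q$ by at most $(\pi/8d)\|q'\|\le\frac12\|q\|$. Hence the least singular value of $A'$ is at least $c\sqrt d/n$.

Since $\|V(\omega)\|_2\le C\sqrt d/n$, we can write $V(\omega)=A\eta$ with $\|\eta\|_2\le C$. Now integrate by parts in $w$. The location scores of the independent gamma variables $w_i$ are centered, with variances at most $1/(a-2)$. This proves (17).

Let $\nu_t=(1-t)\nu_0+t\nu_1$, which gives each cell mass at least $n/32d$. For a Schwartz function $\phi$ with $|\phi|\le1$, put $\phi_t(y)=\int\phi(x+y)P_{\nu_t}(dx)$. The law $P_{\nu_t}$ is the $r$-fold convolution of $P_{\nu_t/r}$. Using (17) once for each factor gives
$$\|\partial_{V(\omega)}^r\phi_t\|_\infty\le(Crd/n)^{r/2},\qquad 1\le r\le n/128d.\tag{18}$$
Differentiating the characteristic function of $P_{\nu_t}$ gives
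$$\frac d{dt}\phi_t(0)=\int(\nu_1-\nu_0)(d\omega)\int_0^\infty\big[\phi_t(\tau V(\omega))-\phi_t(0)\big]\frac{e^{-\tau}}\tau\,d\tau.$$
Expand the bracket in $\tau$ to order $r-1$. Each term is a cosine polynomial in $\omega$ of degree less than $2rd<n$, and so contributes zero. By (18), the remainder contributes at most $n(Crd/n)^{r/2}$. Taking $r=\lfloor cn/d\rfloor$ with $c$ small proves (b).

For (c), define $\phi_t$ instead from the convolution of $P_{t\nu_0}$ with the Gaussian law of mean $(1-t)\int V\,d\nu_0$ and covariance $(1-t)\int VV'\,d\nu_0$. The derivative formula now has $\nu_0$ in place of $\nu_1-\nu_0$, with the Taylor terms of orders one and two subtracted from the bracket.

We have $\|\partial_V^3\phi_t\|_\infty\le C(d/n)^{3/2}$. For $t\ge1/2$ this follows as in (18). For $t<1/2$ it holds because the Gaussian factor has covariance at least $cI/n$. The derivative is therefore at most $Cn(d/n)^{3/2}$, which proves (c). □

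### 4.3 Exact Independence

Define densities on $(-1,1)$ by
$$p_k(t)\propto\begin{cases}(1-t^2)^{(n-1)/2},&k\text{ odd},\\(1-t)(1-t^2)^{(n-2)/2},&k\text{ even}.\end{cases}$$
These are the densities in Daniels's approximation. In the gamma model they are exact.

**Lemma 4** *The partial autocorrelations of the sequence $\int\cos k\omega\,dG_{\nu_0}$ are independent with densities $p_k$, and are independent of the total mass.*

**Proof:** We use the following case of the real ensemble of Killip and Nenciu (2004, §5). Let $\tau_1,\dots,\tau_N\in[0,\pi]$ have density proportional to
$$W=\prod_{i<j}|2\cos\tau_i-2\cos\tau_j|^\beta,$$
and let $(w_i)$ be an independent Dirichlet$(\beta/2,\dots,\beta/2)$ vector. Then the first $2N-1$ partial autocorrelations of $\sum_iw_i\cos k\tau_i$ are independent. The $k$-th has density proportional to $(1-t)^{a-1}(1+t)^{a'-1}$, where
$$a=a'=\tfrac\beta4(2N-k-1)+\tfrac12\quad(k\text{ odd}),$$
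$$a=\tfrac\beta4(2N-k-2)+1,\qquad a'=\tfrac\beta4(2N-k)\quad(k\text{ even}).$$
Fix $n$, take $\beta=n/N$, and let $N\to\infty$. These densities tend to $p_k$.

For independent uniform $\tau_i$ we have $E\log W=0$, so $EW\ge1$. Write the Vandermonde determinant in the basis $1,2\cos\tau,\dots,2\cos(N-1)\tau$. Hadamard's inequality gives $W\le(2\sqrt N)^n$. The density of $(\tau_i)$ relative to the uniform law is thus bounded by a polynomial in $N$. By Hoeffding's inequality, the empirical measure of the $\tau_i$ converges in probability to the uniform law.

Multiply the weights by an independent Gamma$(n/2)$ variable. They become independent Gamma$(n/2N)$ variables, and the partial autocorrelations do not change. For continuous $\phi\ge0$, the resulting measure has Laplace transform
$$E\exp\Big(-\frac n{2N}\sum_i\log(1+\phi(\tau_i))\Big)\to\exp\Big(-\int\log(1+\phi)\,d\nu_0\Big).$$
So its cosine moments converge jointly in law to those of $G_{\nu_0}$. The latter are almost surely positive definite, and the continuous mapping theorem finishes the proof. □

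Related limits of beta ensembles to Dirichlet processes appear in Nakano, Trinh and Trinh (2025).

We shall use the logarithmic Sobolev inequality in the following form (Bobkov and Ledoux, 2000). If $Q$ has density $e^{-U}$ on a convex set, $\nabla^2U\ge\lambda I$, and $dP\propto e^\Lambda dQ$ with $\Lambda$ smooth, then
$$\mathrm{KL}(P\|Q)\le\frac1{2\lambda}E_P\|\nabla\Lambda\|_2^2.\tag{19}$$

For $|a|\le1/4$, let $Q_{k,a}$ have density proportional to $p_k(t)\exp\{nat/(1-a^2)\}$. It satisfies the hypothesis of (19) with $\lambda=n-2$. So do products of such laws, and their restrictions to convex sets.

**Lemma 5** *For products of at most $K\le n$ factors,*
$$\mathrm{TV}\Big(\bigotimes_kQ_{k,a_k},\bigotimes_kN(a_k,1/n)\Big)\le C\Big(\frac Kn+\sum_ka_k^4\Big)^{1/2}.$$

**Proof:** The log density of $Q_{k,a}$ has derivative $O(1)$ at $a$ and second derivative at most $-(n-2)$. So both $Q_{k,a}$ and $N(a,1/n)$ have mass $O(e^{-cn})$ outside $[-1/2,1/2]$, and we may condition them on this interval. There the derivative of the log density ratio is, up to sign,
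$$n\Big(\frac{t^3}{1-t^2}-\frac{a^3}{1-a^2}\Big)+O(1)=O\big(1+na^2|t-a|+n|t-a|^3\big).$$
By (19), the divergence of the conditioned normal law from the conditioned $Q_{k,a}$ is at most $C(n^{-1}+a^4)$. Sum over $k$ and apply Pinsker's inequality. □

### 4.4 Stability of the Recursion

Beyond $\sqrt n$ lags the noise is not small in $\ell_1$. We measure it instead by
$$[\delta]_N=|\delta_0|+\sup_{|z|=1}\Big|\sum_{k=1}^N\delta_kz^k\Big|.$$

**Lemma 6** *Let $f\in\mathcal F$ and $N\ge2$, and write $\ell=\ell_N$.*

*(a) For real $h\in L_2$, let $F_h(x)=\int hf_{N,x}\,dm$, and let $\nabla$ act on $x_1,\dots,x_N$. If $[x-\alpha]_N\le c\ell^{-3}$, then*
$$\|\nabla F_h(x)-\nabla F_h(\alpha)\|_2\le C\ell^5[x-\alpha]_N\|h\|_2.$$

*(b) Let $e$ be a cosine polynomial with $\|e\|_\infty\le c\ell^{-8}$, and let $x$ be the parameter of $f+e$. Then $[x-\alpha]_N\le C\ell^5\|e\|_\infty$.*

**Proof:** For a continuous scalar or matrix function $a_k(z)$, with $k$ in a subinterval of $\{0,\dots,N\}$, define
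$$\|a\|_*=\inf\Big\{\sum_i\|h_i\|_\infty:\ a_k(z)=\sum_i\zeta_i^kh_i(z),\ |\zeta_i|=1\Big\},$$
where the sums are finite. This is a Banach algebra norm that dominates the supremum norm. Shifting or restricting $k$ does not increase it.

The discrete Fourier transform of length $2N+1$ gives
$$1_{\{k\ge j\}}=\sum_\zeta c_\zeta\zeta^{k-j}\quad(0\le j,k\le N),\qquad\sum_\zeta|c_\zeta|\le C\ell.\tag{20}$$
For $\eta=(\eta_1,\dots,\eta_N)$, with $\eta_0=0$, we have three bounds:
$$\Big\|\sum_k\eta_kz^{\pm k}a_k\Big\|_2\le\|a\|_*\|\eta\|_2,\tag{21}$$
$$\Big\|\Big(\sum_{j\le k}\eta_jz^{\pm j}a_j\Big)_k\Big\|_*\le C\ell\,[\eta]_N\|a\|_*,\tag{22}$$
$$\Big[\Big(\int z^{-k}a_ke\,dm\Big)_{k\ge1}\Big]_N\le C\ell\,\|a\|_*\|e\|_\infty.\tag{23}$$
It suffices to check them for $a_k=\zeta^kh(z)$. Then (21) follows from Parseval's identity and (22) from (20). Inequality (23) is the Lebesgue constant bound for a Fourier partial sum of $he$.

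Let $M_k$ and $M_k^x$ be the matrices (6) at $\alpha$ and at $x$, and put $\delta=x-\alpha$. The increments of $M_k^{\pm1}$ are summable, so (20) gives $\|M^{\pm1}\|_*\le C\ell$. The matrices $Y_k=M_k^{-1}M_k^x$ satisfy
$$Y_k=I-\sum_{j=1}^k\delta_jM_j^{-1}E_jM_{j-1}Y_{j-1}.$$
By (22), $\|Y-I\|_*\le C\ell^3[\delta]_N\|Y\|_*$. If $[\delta]_N\le c\ell^{-3}$ with $c$ small, it follows that $\|Y^{\pm1}-I\|_*\le C\ell^3[\delta]_N$. Hence
$$\|(M^x)^{\pm1}\|_*\le C\ell,\qquad\|(M^x)^{\pm1}-M^{\pm1}\|_*\le C\ell^4[\delta]_N,\qquad\|M_N^x-M_N\|_\infty\le C\ell^3[\delta]_N.\tag{24}$$
In particular, $u_N$ stays bounded away from zero at $x$.

(a) The value $f_{N,x}(z)=x_0\det M_N^x/|u_N|^2$ is a fixed smooth function of $(x_0,M_N^x(z))$. By (7),
$$\sum_k\eta_k\frac{\partial f_{N,x}}{\partial x_k}=T_x(W_x),\qquad W_x=\sum_k\eta_k(M_k^x)^{-1}E_kM_{k-1}^x,$$
where $T_x$ is, for each $z$, a linear functional on matrices. By (24), $T_x$ is uniformly bounded and differs from $T_\alpha$ by at most $C\ell^3[\delta]_N$. By (21) and (24),
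$$\|W_x\|_2\le C\ell^2\|\eta\|_2,\qquad\|W_x-W_\alpha\|_2\le C\ell^5[\delta]_N\|\eta\|_2.$$
Integrate against $h$ and take the supremum over unit vectors $\eta$.

(b) Let $x(t)$ be the parameter of $f+te$, $0\le t\le1$. The function $z^{-k}u_{k-1}$ is a combination of $z^{-1},\dots,z^{-k}$. Differentiating (5) and taking this combination gives
$$\int\dot u_kz^{-k}u_{k-1}(f+te)\,dm=-\int z^{-k}u_ku_{k-1}e\,dm.$$
The function $\dot u_kz^{-k}$ is a combination of $1,\dots,z^{-(k-1)}$ with constant term $-\dot x_k$. By (5) for $u_{k-1}$,
$$\dot x_k=\int z^{-k}\frac{u_ku_{k-1}}{v_{k-1}}\,e\,dm,\qquad\dot x_0=\int e\,dm.$$
As long as (24) holds, the quotient has $*$-norm at most $C\ell^4$, because $1/v_{k-1}=x_0^{-1}\det((M_{k-1}^x)^{-1})$. Then (23) gives $[\dot x]_N\le C\ell^5\|e\|_\infty$. If the constant in the hypothesis is small enough, continuity shows that the path never leaves the region where (24) holds. Integrate in $t$. □

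### 4.5 Proof of Theorem 1

**Part (a).** Combine (15), Lemma 2, Lemma 3(a,b), (10) and (11). They show that the law of $(\hat\gamma_0,\dots,\hat\gamma_K)$ is within $o(1)$ of both $P^K_{\nu_0,f}$ and
$$P:=P^K_{\nu_0,1/g_K}.$$
By Lemma 3(c), applied to $f$ with $d=L$, the first block of $Z$ is within $o(1)$ of the first factor of $\mathbf G_f$.

Let $(\gamma_0^*,\dots,\gamma_K^*)$ have law $P$, and let $x$ be its parameter. Write $w=(x_0,\dots,x_L)$ and $y=(x_{L+1},\dots,x_K)$. The vector $w$ is a bijective function of the first block. Put $Q=\bigotimes_{L<k\le K}Q_{k,\alpha_k}$. By Lemma 5 and (10), $Q$ is within $o(1)$ of the law (13). It remains to prove that
$$E_P\,\mathrm{TV}\big(P(y\in\cdot\mid w),Q\big)\to0.\tag{25}$$
Below, $N$ runs through the powers of two in $[L,K]$. By (3), $\varepsilon_N\ell_N^3\to0$ uniformly in $N$.

*Localization.* Let $e_N(\omega)=\sum_{|k|\le N}(\gamma_{|k|}^*-\gamma_k)e^{ik\omega}$. The density $1/g_K$ has autocovariances $\gamma_0,\dots,\gamma_K$. Hence, for fixed $\omega$,
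$$e_N(\omega)=\int a\,d(G_{\nu_0}-\nu_0),\qquad\|a\|_\infty\le CN/n,\qquad\int a^2d\nu_0\le CN/n.$$
So $\log Ee^{\lambda e_N(\omega)}\le C\lambda^2N/n$ for $|\lambda|\le cn/N$. The supremum of a trigonometric polynomial of degree $N$ is at most twice its maximum modulus on $8N$ equally spaced points. Therefore
$$P\big\{\|e_N\|_\infty>\ell_N\sqrt{N/n}\big\}\le CN\exp(-c\ell_N^2).$$
The sum over $N$ tends to zero because $L\to\infty$. Lemma 6(b) now gives
$$P\big\{[x-\alpha]_N\le\varepsilon_N/2\text{ for all }N\big\}\to1.\tag{26}$$

Call $w$ good if $[x-\alpha]_L\le\varepsilon_L/2$, and define the convex set
$$\mathcal C_w=\{y:\ [x-\alpha]_N\le\varepsilon_N\text{ for all }N\}.$$
By (26), with probability tending to one, $w$ is good and $y\in\mathcal C_w$. The same grid argument applies to $\sum_{L<k\le N}(y_k-\alpha_k)z^k$ under (13). It shows that $Q(\mathcal C_w)\to1$ uniformly over good $w$.

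*The conditional density.* Put $\Phi(x)=\int g_Kf_{K,x}\,dm$. Since $g_K$ has degree at most $K$, the density (16) with $h=1/g_K$ is proportional to $\exp\{-n(\Phi(x)-x_0)/2\}$. By Lemma 4, the conditional density of $y$ given $w$ is proportional to
$$e^{-n\Phi(x)/2}\prod_{L<k\le K}p_k(x_k).$$
Since $\int\log|u_K|\,dm=0$,
$$\Phi(x)-\log v_K=\int(g_Kf_{K,x}-\log f_{K,x})\,dm.$$
The integrand is smallest when $f_{K,x}=1/g_K$, that is, at $x=\alpha$. Consequently $\partial_k\Phi(\alpha)=-2\alpha_k/(1-\alpha_k^2)$ for $k\ge1$. The conditional law of $y$ is therefore proportional to $e^\Lambda dQ$, where
$$\nabla_y\Lambda=-\frac n2\big(\nabla_y\Phi(x)-\nabla_y\Phi(\alpha)\big).$$

*The gradient.* Write $g_K=g_L+\sum_{N\ge2L}(g_N-g_{N/2})$. By fact [2] of Section 2.1,
$$\Phi(x)=\int g_Lf_{L,x}\,dm+\sum_{N\ge2L}\int(g_N-g_{N/2})f_{N,x}\,dm.$$
The first term does not involve $y$. On $\mathcal C_w$, Lemma 6(a) and (11) give
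$$\|\nabla_y\Lambda\|_2\le Cn\sum_NN^{-s}\ell_N^5\varepsilon_N\le C\sqrt n\,L^{1/2-s}\ell_L^{12}=o(\sqrt n).$$
Apply (19) to the two laws conditioned on $\mathcal C_w$. Their divergence is $o(1)$, uniformly over good $w$. Together with the localization, this proves (25).

**Part (b).** Let $A_f$ be the circulant matrix with eigenvalues $g_K(\omega_j)$. Then $X'A_fX$ is a linear combination of $\hat\gamma_0,\dots,\hat\gamma_K$, and hence a function of $Z$. The polynomial $(1-g_KS_Kf)^2$ has degree less than $n$, so (10) and (11) give
$$\|A_f-(\Gamma^\circ)^{-1}\|_{HS}^2\le Cn\|1-g_KS_Kf\|_2^2\to0.$$
Put $B_f=\Gamma^{-1}-(\Gamma^\circ)^{-1}=\Gamma^{-1}D(\Gamma^\circ)^{-1}$. For $f,f'\in\mathcal F$,
$$\|B_f-B_{f'}\|_{HS}\le C\sum_{k\ge0}|\gamma_k-\gamma_k'|+C\Big(\sum_{k\ge1}k(\gamma_k-\gamma_k')^2\Big)^{1/2}.$$

Fix a small $\epsilon>0$. By (10), there are $r$ and $\eta>0$, independent of $n$, such that the right side is at most $\epsilon$ whenever $\max_{k\le r}|\gamma_k-\gamma_k'|\le\eta$. For such a pair, (14) and (15) show that
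$$N\big(0,(A_f+B_{f'})^{-1}\big)$$
is within $C\epsilon+o(1)$ of $\mathcal L_f(X)$. Under this law, the conditional distribution of $X$ given $Z$ does not depend on $f$, by the factorization criterion. Call it $H_{f'}$.

Partition $\mathbb R^{r+1}$ into cubes of side $\eta$. Shift the partition by $(i\eta/q)(1,\dots,1)$, where $i$ is uniform on $\{1,\dots,q\}$ and $q\ge(r+1)/\epsilon$. For every cube that contains $(\gamma_0',\dots,\gamma_r')$ for some $f'\in\mathcal F$, fix one such $f'$. Given $Z$, find the cube containing its first $r+1$ entries and draw from the corresponding $H_{f'}$. Where this is undefined, output zero.

At most $r+1$ of the shifts put a face within $\eta/3q$ of $(\gamma_0,\dots,\gamma_r)$. By part (a), the chosen cube therefore contains this vector with probability at least $1-\epsilon-o(1)$. For each shift, the cube that does contain it is non-random, and its kernel reproduces $\mathcal L_f(X)$ to within $C\epsilon+o(1)$. So our kernel does too.

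By part (a), we may replace the input $\mathcal L_f(Z)$ by $\mathbf G_f$. Let $\epsilon\to0$ sufficiently slowly. □

### 4.6 Proof of Theorem 2

For white noise, $(\hat\gamma_0,\dots,\hat\gamma_K)$ has exactly the law $P^K_{\nu_1,1}$. Lemmas 3(b), 4 and 5 bound the distance in (a) by $Cne^{-cn/K}+C\sqrt{K/n}$, with absolute constants. This proves (a).

For (b), take three independent copies $Y^{(1)},Y^{(2)},Y^{(3)}$ of a random vector in $\mathbb R^K$. Put
$$U=2Y^{(1)}-Y^{(2)}-Y^{(3)},\qquad T=\sum_{k,l\ge1,\ k+l\le K}U_kU_lU_{k+l}.$$
If the vector is Gaussian, then $U$ is symmetric and $P(T>0)\le1/2$.

If the vector is $(\hat\gamma_1,\dots,\hat\gamma_K)$, the joint cumulant of $U_{k_1},\dots,U_{k_q}$ for $q\le6$ is
$$(2/n)^{q-1}(q-1)!\,\big(2^q+2(-1)^q\big)\int\prod_{i=1}^q\cos k_i\omega\,dm.$$
It vanishes unless some signed sum of the $k_i$ is zero. The case $q=3$ gives $ET\ge cK^2/n^2$.

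Expand $\operatorname{var}T$ over partitions of the six factors that link the two triples and have no singleton. There are four free indices. Block sizes $(2,2,2)$ impose at least two independent linear relations on them, and sizes $(3,3)$ or $(2,4)$ impose at least one. Hence
$$\operatorname{var}T\le C\Big(\frac{K^2}{n^3}+\frac{K^3}{n^4}+\frac{K^4}{n^5}\Big)\le\frac{CK^2}{n^3}=o\big((ET)^2\big).$$
Thus $P(T>0)\to1$. Three copies are at distance at least $1/2-o(1)$ from three Gaussian copies, so one copy is at distance at least $1/6-o(1)$. □

### 4.7 Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1:** Put $\delta=\tilde\alpha-\alpha$. By (26) and the first step of Section 4.5, $[\delta]_L\le\varepsilon_L$ with probability tending to one. This event does not depend on the rule, and we work on it. Then
$$\kappa:=\sum_{k\ge0}|\delta_k|+\sum_{k>L}|\alpha_k|\le C\sqrt L\,\varepsilon_L+\frac C{\log L}\to0.$$
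Along the segment $x=\alpha+t\delta$, (7) gives
$$\dot M_\infty=-M_\infty\sum_{k\ge1}\delta_kM_k^{-1}E_kM_{k-1}.$$
In particular $\|\dot M_\infty\|_\infty\le C\kappa$, which proves the assertion about the supremum norm.

By (8), the terms with $k\le L$ contribute $O(\varepsilon_L)$ in $L_2$. In the remaining terms, replace $M_k$ and $M_{k-1}$ by $M_\infty$. By (8) again, this costs $O(\kappa\|\delta_{>L}\|_2)$. Applying the result to $(1,1)'$ gives
$$\frac d{dt}\log u_\infty=-\frac{\bar u_\infty}{u_\infty}\sum_{k>L}\delta_kz^k+O_{L_2}(\rho),\qquad\rho=\varepsilon_L+\kappa\|\delta_{>L}\|_2.$$
The unimodular factor $\bar u_\infty/u_\infty$ changes uniformly by $O(\kappa)$ along the segment. So the total change $\Psi$ in $\log u_\infty$ satisfies $\|\Psi\|_2=\|\delta_{>L}\|_2+O(\rho)$.

Since $\Psi$ is analytic and vanishes at the origin, $\|2\operatorname{Re}\Psi\|_2=\sqrt2\|\Psi\|_2$. The change in $\log v_\infty$ is $O(\rho)$ by the Cauchy–Schwarz inequality. By (4),
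$$\|\log\tilde f-\log f\|_2=(\sqrt2+O(\kappa))\|\delta_{>L}\|_2+O(\varepsilon_L).$$
By (10), $\alpha_{>L}$ lies in the $\ell_1$ ball of radius $1/\log L$. The projection therefore does not increase the $\ell_2$ error of $\mathcal D$. Finally, Theorem 1(a) replaces $(\hat\alpha_{L+1},\dots,\hat\alpha_K)$ by the observations (13). □

**Proof of Theorem 3:** In the model (13), the levels that are kept contribute $O(L/n)$ to the risk. Those that are discarded contribute $O(K^{-2s})=o(1/n)$.

At a threshold $t_j$, the risk of soft thresholding for a coefficient $\theta$ is at most
$$n^{-1}e^{-nt_j^2/2}+\min(\theta^2,\tau_j^2),\qquad\tau_j^2=t_j^2+1/n$$
(Donoho and Johnstone, 1994). By (12), the thresholded levels contribute at most
$$C\sum_{4L\le2^j<K}\Big\{\frac{2^j}ne^{-nt_j^2/2}+\min\big(2^j\tau_j^2,\ \tau_j^{2-p}2^{-jsp}\big)\Big\}.$$
For the universal threshold, split the sum at $2^j=(n/\log n)^{1/(2\sigma+1)}$ to obtain $O((\log n/n)^{2\sigma/(2\sigma+1)})$. For the level-dependent thresholds, split it at $j_*$ to obtain $O(n^{-2\sigma/(2\sigma+1)})$.

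Since $L\asymp\log n$, both $L/n$ and $\varepsilon_L^2$ are of smaller order. Markov's inequality and Proposition 1 give the stated rates for $\|\log\tilde f-\log f\|_2^2$. The supremum norm bound in Proposition 1 and $f\le C$ give them for $\|\tilde f-f\|_2^2$. □
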